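\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,booktabs,float,algorithm}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Cor}{\texttt{CORRECT}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Faster Minimization Over the Nonconvex $\ell_p$ Ball Using Gradients and Lazily Refreshed Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
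We study the number of gradient evaluations needed to find an approximate stationary point of a smooth nonconvex function on the $\ell_p$ ball, $0<p<1$. The hybrid method of Yang, Wang, Zhu and Wang has an $O(n\epsilon^{-2})$ bound, with accuracy measured by the Frank-Wolfe gap in the interior and by a scaled KKT residual on the boundary. We give a deterministic method that uses only gradients. Under the same smoothness assumptions it needs $o(\epsilon^{-2})$ evaluations, with a gain determined by the modulus of continuity of the Hessian. For a Lipschitz Hessian it needs $\widetilde O(\epsilon^{-3/2-\vartheta(p)})$ evaluations in every dimension, where $\vartheta(p)=\min\{p/(8-4p),1/6\}$. If the gradient stays away from zero on the feasible sublevel set, so that the constraint binds, the bound is $O(\epsilon^{-3/2})$, with no dimension or logarithmic factor. This is the rate of cubic Newton methods, which evaluate a full Hessian at every step. The method refreshes each Hessian column at a rate proportional to the size of its coordinate, and uses an infeasible target point to return to the boundary without losing descent.
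\end{abstract}

{\small\textbf{\textit{Keywords---}} Nonconvex constraints, $\ell_p$ ball, Lazy Hessians, Quasi-Newton models, Gradient complexity}

\section{Introduction}
Let $p\in(0,1)$ and $\gamma>0$. The subject of this paper is the problem
\begin{equation}\label{P}\tag{$\mathscr P$}
\min_{x\in\R^n}\ f(x)\qquad\text{s.t.}\quad x\in\B:=\{x\mid \|x\|_p^p\le\gamma\}.
\end{equation}
We put $R=\gamma^{1/p}$ and, for a starting point $x^0\in\B$, $\Delta=f(x^0)-\min_\B f$. Our hypothesis on $f$ is that of \cite{YWZW}.

\begin{assumption}\label{ass}
The function $f$ belongs to $C^2(\R^n)$, and $\nabla f$ is $L$-Lipschitz on $\B$ in the Euclidean norm.
\end{assumption}

By uniform continuity there is a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\to0$ such that
\[
\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(\|x-y\|_2)\qquad\text{whenever }\|x\|_2,\|y\|_2\le2R.
\]
Our method receives $L$ and $\omega$ as inputs. A Lipschitz Hessian corresponds to $\omega(t)=Ht$.

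\begin{example}[\textbf{Sparse recovery and learning}]
Projection objectives, least squares, the logistic loss and the Cauchy loss all have Lipschitz Hessians. This covers every objective in the experiments of \cite{YWZW}. When $\gamma$ is small enough to exclude the critical points of the loss, the gradient is bounded away from zero on $\B$.
\end{example}

Yang, Wang, Zhu and Wang \cite{YWZW} solve \eqref{P} by alternating Frank-Wolfe (FW) and gradient projection steps. Their main results state that all cluster points are stationary, and that $O((L+nL^2)\Delta\epsilon^{-2})$ iterations reduce either the FW gap or a scaled boundary residual to $\epsilon R$. Each iteration evaluates one gradient. We lower the exponent of this gradient count and remove the factor $n$.

\subsection{Related Literature and Our Contributions}

\textbf{Relation with methods for the $\ell_p$ ball.} Convex inner approximations of the constraint are used in \cite{BDLW,WYJ,YWZW,Zeng}, and our boundary step follows this practice. With an exact projection oracle, projected gradient descent has a dimension-free $O(\epsilon^{-2})$ bound; see \cite{XJY}. Scaled residuals are customary for $\ell_p$ problems \cite{BCY,CXY}. We know of no earlier dimension-free gradient bound for \eqref{P} with an exponent below $2$.

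\textbf{Relation with accelerated and second-order methods.} Suppose that the Hessian is Lipschitz. Methods that evaluate it need $O(\epsilon^{-3/2})$ evaluations \cite{NP}, also with inexpensive constraints \cite{CGT}. Without constraints, $O(\epsilon^{-7/4})$ gradients suffice \cite{CDHS,LL}, and this is optimal among deterministic dimension-free bounds \cite{Zhou}. Reusing a finite-difference Hessian gives $O(n+n^{1/2}\epsilon^{-3/2})$ \cite{DCJ,DG} and $\widetilde O(n+n^{1/3}\epsilon^{-3/2})$ \cite{ABSZ}. Unconstrained rates are transferred to inequality constraints in \cite{LUR} through smooth local functions, whereas the constraint function of \eqref{P} is not even Lipschitz. Constraints can prevent acceleration altogether. Hamaguchi, Marumo and Takeda \cite{HMT} prove a deterministic $\Omega(\epsilon^{-2})$ gradient lower bound for quadratics on a known polytope. The lower bounds of \cite{HMT,Zhou} concern unscaled Euclidean residuals on other sets, so they do not conflict with our results.

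\textbf{Borrowed ideas.} Lazy reuse of a whole Hessian comes from \cite{DCJ,DG}. Symmetric rank-one updates are classical, and their use with an upper approximation of the Hessian appears in \cite{RN}. One of our subroutines has a cube-root cost, as in the $T^{-3}$ rates for convex minimization on the $\ell_1$ ball \cite{MBGM,Ouyang}. Like \cite{MBGM}, it compares the harmonic and quadratic means of residual norms. It also uses the hyperbolic cosine potential of \cite{Spencer} and the rule of emptying the fullest cup \cite{DS}.

Our contributions are as follows; see also Table~\ref{tab}.
\begin{enumerate}
\item \textbf{A smaller exponent.} Under Assumption~\ref{ass} alone, $o(\epsilon^{-2})$ gradients suffice. With a Lipschitz Hessian, the exponent is $3/2+\vartheta(p)$ in every dimension, where
\[
\vartheta(p)=\min\Big\{\frac{p}{8-4p},\frac16\Big\}.
\]
The exponent equals $19/12$ at $p=1/2$ and tends to $3/2$ as $p\to0$.
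\item \textbf{The second-order rate for a binding constraint.} If the gradient stays away from zero, $O(\epsilon^{-3/2})$ gradients suffice, independently of $n$. For $p>1/2$ this holds for the unscaled KKT residual too.
\item \textbf{Two algorithmic devices.} Refreshing column $i$ of the Hessian about once in $R/|x_i|$ iterations costs $O(1)$ gradients per iteration and is accurate enough for the scaled residual. A single infeasible target then supplies every return to the boundary within an iteration, with no further gradient evaluations.
\end{enumerate}
The improvement is in gradient evaluations. The method still makes $O(\epsilon^{-2})$ elementary moves, but it makes them on a stored model. We work in exact real arithmetic and treat univariate root finding as exact.

\begin{table}[H]\centering
\caption{Gradient evaluations for \eqref{P}, showing the dependence on $n$ and $\epsilon$.}\label{tab}
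\begin{tabular}{lll}\toprule
Setting & \cite{YWZW} & This paper\\\midrule
Assumption~\ref{ass} & $O(n\epsilon^{-2})$ & $o(\epsilon^{-2})$\\
Lipschitz Hessian & $O(n\epsilon^{-2})$ & $\widetilde O(\min\{n^{1/4},\epsilon^{-\vartheta(p)}\}\epsilon^{-3/2})$\\
Lipschitz Hessian, binding constraint & $O(n\epsilon^{-2})$ & $O(\epsilon^{-3/2})$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{sec:alg} defines the method, \S\ref{sec:conv} proves its convergence and complexity, and \S\ref{sec:end} lists open questions. Three proofs are placed in the appendix.

\subsection{Notation and Preliminaries}
We write $\circ$ for the entrywise product, $e_i$ for a coordinate vector and $\|\cdot\|$ for the spectral norm. Scalar functions act on vectors entrywise, and $\widetilde O$ hides logarithms of $1/\epsilon$. Every $x\in\B$ satisfies $\|x\|_2\le\|x\|_1\le R$. Since $\B$ is the closure of its interior, $\|\nabla^2f\|\le L$ on $\B$. Define
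\[
E(x,g)=\min_{\xi\ge0}\ \sum_{i=1}^n\big|x_ig_i+\xi p|x_i|^p\big|.
\]
As in \cite{YWZW}, a point $x\in\B$ is \emph{stationary} if $\nabla f(x)=0$, or if $x\in\bd\B$ and $E(x,\nabla f(x))=0$.

\begin{definition}
A point $x\in\B$ is \emph{$\epsilon$-stationary} if $\|\nabla f(x)\|_\infty\le\epsilon$, or if $x\in\bd\B$ and $E(x,\nabla f(x))\le\epsilon R$.
\end{definition}

In the first case the FW gap $\max_{s\in\B}\la\nabla f(x),x-s\ra$ is at most $2\epsilon R$. The second case is the one-point form of the boundary criterion of \cite{YWZW}. There the KKT errors at an iterate are weighted by the entries of the next iterate. Here they are weighted by the entries of the point itself.

\begin{lemma}\label{lem:E}
Let $x\in\B$ and $U(x)=\{u\mid\|u\|_\infty\le1,\ \sum_i|x_i|^pu_i\le0\}$. Then:
\begin{itemize}
\item[(i)] $E(x,g)=\max_{u\in U(x)}\la-g,x\circ u\ra$, and $E(x,g+g')\le E(x,g)+\|x\circ g'\|_1$;
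\item[(ii)] $x+s\,x\circ u\in\B$ for all $u\in U(x)$ and $s\in[0,1]$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is linear programming duality and the triangle inequality. For (ii), multiply $(1+su_i)^p\le1+psu_i$ by $|x_i|^p$ and sum over $i$.
\end{proof}

The maximization in (i) is a fractional knapsack problem, which is solved by sorting.

\section{A Gradient-only Algorithm for Solving \eqref{P}}\label{sec:alg}

\subsection{Main Algorithm Framework}
Given $\epsilon>0$, call $\mu>0$ \emph{admissible} if $r:=\epsilon/(250\mu)$ satisfies
\begin{equation}\label{adm}
\omega(r)\le\mu\le L,\qquad Lr\le\mu R.
\end{equation}
Every fixed $\mu\in(0,L]$ is admissible for all small $\epsilon$. Fix an admissible $\mu$ and set
\[
\kappa=\frac L\mu,\qquad \delta=10\mu r=\frac{\epsilon}{25},\qquad P=2\mu r^2=\frac{\delta r}5,\qquad\Lambda=100L,\qquad\eta=\frac{\delta}{\Lambda R}.
\]
Then
\begin{equation}\label{par}
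\kappa\ge1,\qquad\kappa r\le R,\qquad \delta^2/\Lambda=P/(2\kappa),\qquad\eta\le1/10.
\end{equation}
The method has three variants. Each has a cycle length $m\le2\kappa$ and a known auxiliary function $G$, and each decreases $F:=f-G$.
\begin{itemize}
\item \textbf{Variant I} uses $m=\lceil\kappa\rceil$ and $G=0$.
\item \textbf{Variant II} requires $n^{3/4}\le\kappa$. It uses $m=\lceil n^{3/4}\rceil$ and $G=0$.
\item \textbf{Variant III} requires $n\ge n_\epsilon:=625(LR/\epsilon)^{p/(2-p)}$. It uses $m=\lceil\kappa\rceil$ and the function $G$ of \S\ref{sec:ret}.
\end{itemize}
All curvature information is obtained from gradients through the next lemma, proved in Appendix~\ref{app:fd}.

\begin{lemma}\label{lem:fd}
Let $z\in\B$ and let $\nabla f(z)$ be known. Any finite sequence of adaptively chosen requests $u\in\R^n$ can be answered, using at most one gradient evaluation per request, so that every answer is exactly $Au$ for one symmetric matrix $A$ with $\|A-\nabla^2f(z)\|\le\mu$.
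\end{lemma}

In iteration $k$ we write $z=x^k$ and $A=A_k$. The method stores a matrix $M\succeq A$ and works with the model
\[
Q(x)=\la\nabla f(z),x-z\ra+\tfrac12\la M(x-z),x-z\ra-G(x)+G(z).
\]
The model is tightened by a rank-one update, which costs one product with $A$:
\begin{quote}
$\Cor(u)$: compute $v=Mu-Au$; if $v\ne0$, replace $M$ by $M-vv^T/\la v,u\ra$; return $v$.
\end{quote}
The symbol $Q$ always refers to the current $M$. A \emph{move} traverses a line segment continuously. The target and boundary blocks below are \emph{interrupted} at the first moment at which their current point satisfies $Q(x)\le-P$, either during a move or after a correction.

\begin{algorithm}[H]
\caption{A gradient-only method for \eqref{P}}\label{alg}
Given $x^0\in\B$, repeat for $k=0,1,\dots$:
\begin{enumerate}
\item Put $z=x^k$, evaluate $\nabla f(z)$, and initialize $M$ by the curvature block.
\item In Variants I and II, compute $y$ by the target block. If $y\in\B$ is \emph{flat}, output $y$ and stop. If $y\in\B$ is \emph{low}, set $x^{k+1}=y$ and begin the next iteration. In Variant III, simply put $y=z$.
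\item Run the boundary block. It either outputs a point and stops the method, or defines $x^{k+1}$.
\end{enumerate}
\end{algorithm}

\subsubsection{Curvature Block}
A symmetric matrix $B$ and integer ages $a_1,\dots,a_n$ are kept from one iteration to the next.
\begin{itemize}
\item[(C1)] If $m$ divides $k$, restart. In Variants I and III, set $B=0$ and all $a_i=m$. In Variant II, set $B=A$ using $n$ products, and set all $a_i=0$. If $m$ does not divide $k$, increase every $a_i$ by one.
\item[(C2)] For each $i$ with $a_i|z_i|>R$, compute $Ae_i$, copy it into row and column $i$ of $B$, and set $a_i=0$.
\item[(C3)] Put $W=3\mu\operatorname{diag}(a)$ and $M=B+W$.
\end{itemize}

\subsubsection{Target Block}
This block ignores the constraint. Let $T$ be the least positive integer with $T^3\ge m\log^2(2T+2)$, so that $T=O(m^{1/3}\log^{2/3}(2m))$. Start with $x=z$ and $\sigma=0\in\R^n$. For $t=1,\dots,T$:
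\begin{itemize}
\item[(T1)] While $\|\nabla Q(x)\|_\infty>\delta$, choose $i$ maximizing $|\nabla_iQ(x)|$ and move to $x-\Lambda^{-1}\nabla_iQ(x)e_i$.
\item[(T2)] Put $y^t=x$ and $v^t=\Cor(x-z)$. If $v^t=0$, return $y=x$.
\item[(T3)] Add $w^t=v^t/\|v^t\|_2$ to $\sigma$. Select $j$ maximizing $|\sigma_j|$ and set $\sigma_j=0$. Then call $\Cor(e_j)$ and $\Cor(\sinh\sigma)$.
\end{itemize}
After round $T$, return $y=\sum_t\lambda_ty^t$, where the weights $\lambda_t$ are proportional to $1/\|v^t\|_2$ and sum to one. If the block is interrupted, it returns its current point and we call the target \emph{low}. Otherwise we call the target \emph{flat}.

\subsubsection{Boundary Block}
Call $\Cor(y-z)$, put $x=z$, and repeat the following steps.
\begin{itemize}
\item[(B1)] If $x\notin\bd\B$, return to the boundary as described in \S\ref{sec:ret}.
\item[(B2)] If $E(x,\nabla Q(x))>6\delta R$, take a maximizer $u$ in Lemma~\ref{lem:E}(i), move to $x+\eta\,x\circ u$, and go to (B1).
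\item[(B3)] Otherwise compute $v=\Cor(x-z)$. If $\|x\circ v\|_1\le\delta R$, output $x$ and stop.
\end{itemize}
If the block is interrupted, its current point becomes $x^{k+1}$.

\subsection{Returning to the Boundary}\label{sec:ret}
The boundary block is governed by the merit function
\[
\Psi(x)=Q(x)+2\delta\|x-y\|_1.
\]
In Variants I and II the block is entered only when $y\notin\B$. Put $\psi(t)=\Psi(y+t(x-y))$, which is a polynomial of degree at most two on $t\ge0$. Starting at $t=1$, increase $t$ if $\psi'(1)\le0$ and decrease it otherwise. Stop at the first boundary point. Such a point exists in either direction, because $\B$ is bounded and $y\notin\B$.

Variant III uses the fact that an interior point in high dimension has a small entry. Define $b>0$ by $(2b/R)^{2-p}=8\eta$. Since $8\eta\le1$ and $n\ge n_\epsilon$,
\begin{equation}\label{b}
b\ge4\delta/\Lambda,\qquad nb^p\ge\gamma.
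\end{equation}
Let $h$ be the even function with $h(0)=0$ and $h'(t)=\max\{0,\min\{t,4b-t\}\}$ for $t\ge0$. Set $G(x)=2\Lambda\sum_ih(x_i)$. Both $h(t)$ and $th'(t)$ lie between $0$ and $\min\{t^2,4b^2\}\le(2b)^{2-p}|t|^p$. Thus, in every variant, $\nabla G$ is $2\Lambda$-Lipschitz and
\begin{equation}\label{G}
0\le G(x)\le16\delta R,\qquad\|x\circ\nabla G(x)\|_1\le16\delta R\qquad(x\in\B).
\end{equation}
While $x$ is interior, \eqref{b} provides an index $i$ with $|x_i|<b$. Choose a sign $\varsigma\in\{\pm1\}$ with $\varsigma\nabla_iQ(x)\le0$, and move along $\varsigma e_i$ until $|x_i|=2b$ or the boundary is reached. No index is used twice, so the return ends after at most $n$ moves.

\section{Convergence Analysis}\label{sec:conv}

\subsection{Guarantees of the Blocks}
Fix an iteration $k$. Assume inductively that $x^0,\dots,x^k\in\B$ and that $\|x^{j+1}-x^j\|_1\le r$ for $j<k$. Lemmas~\ref{lem:target} and~\ref{lem:bd} will close this induction. By Lemma~\ref{lem:fd}, every finite part of the iteration is an exact run for some matrix $A$. Our bounds are uniform in that matrix, so we may regard it as fixed.

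Put $D=M-A$, and let $q$ denote the model $Q$ with $A$ in place of $M$. If $\|x-z\|_2\le r$, then $\|\nabla^2f-A\|\le2\mu$ on the segment from $z$ to $x$. Hence
\begin{equation}\label{taylor}
|F(x)-F(z)-q(x)|\le\mu r^2,\qquad\|\nabla F(x)-\nabla q(x)\|_2\le2\mu r.
\end{equation}

\begin{lemma}\label{lem:curv}
After the curvature block, $a_i\le2m$ and $a_i|z_i|\le R$ for all $i$. For the rest of the iteration,
\begin{equation}\label{D}
0\preceq D\preceq2W\preceq12\mu mI,\qquad M\preceq\Lambda I.
\end{equation}
A call $\Cor(u)$ does not increase $Q$ anywhere, and $Du=0$ from then on. Step (C2) uses at most $6m$ products in each cycle of $m$ iterations.
\end{lemma}
\begin{proof}
The bounds on the ages follow from (C1) and (C2). We claim that $-W\preceq B-A\preceq W$, where $W=3\mu\operatorname{diag}(a)$ changes with the ages. This holds at a restart: either $B=A$, or $B=0$ and $\|A\|\le2L\le3\mu m$. In any other iteration, $\|A_k-A_{k-1}\|\le2\mu+\omega(r)\le3\mu$, and (C1) adds $3\mu I$ to $W$. Refreshing index $i$ multiplies both $B-A$ and $W$ on each side by $I-e_ie_i^T$, which preserves the inequalities. This proves the claim. It gives \eqref{D} after (C3), since $M\preceq(2L+24L)I$.

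A correction with $v=Du\neq0$ replaces $D$ by $D-Duu^TD/\la Du,u\ra$. By the Cauchy-Schwarz inequality this matrix lies between $0$ and $D$. Its kernel contains $u$ and $\ker D$.

To count the products, consider $\Xi=R^{-1}\sum_ia_i|x_i^k|\ge0$. At a restart, $\Xi\le m$. Passing to the next iterate and increasing the ages adds at most $1+2mr/R\le5$ to $\Xi$, by \eqref{par}. Each refresh lowers $\Xi$ by more than one. A cycle therefore contains at most $6m$ refreshes.
\end{proof}

\begin{lemma}\label{lem:target}
The target block makes at most $3T$ corrections and $4\kappa+1$ moves, and $\|y-z\|_1\le2r/5$. A low target satisfies $Q(y)\le-P$. A flat target satisfies $\|\nabla q(y)\|_\infty\le2\delta$.
\end{lemma}
\begin{proof}
Here $G=0$. Since $M\preceq\Lambda I$, any initial part of a move in (T1) lowers $Q$ by at least $\delta/2$ times its length. A complete move lowers $Q$ by at least $\delta^2/(2\Lambda)=P/(4\kappa)$. The value $Q(x)$ starts at zero and never increases, and moves occur only while it is at least $-P$. So there are at most $4\kappa+1$ moves, of total length at most $2P/\delta=2r/5$. The resulting distance bound passes to convex combinations.

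It remains to treat a flat target. Just before the correction in (T2) we have $\nabla Q(y^t)=\nabla q(y^t)+v^t$, so
\begin{equation}\label{vt}
\|\nabla q(y^t)+v^t\|_\infty\le\delta.
\end{equation}
This settles the case $v^t=0$. Suppose that all $T$ rounds are completed. With $u=y^t-z$, the correction in (T2) lowers $Q(y^t)$ by $\frac12\la Du,u\ra\ge\|v^t\|_2^2/(24\mu m)$. Thus $\sum_t\|v^t\|_2^2\le24\mu mP\le m\delta^2$, and Jensen's inequality gives
\begin{equation}\label{harm}
\sum_{t=1}^T\|v^t\|_2^{-1}\ge\frac{T^{3/2}}{\sqrt m\,\delta}.
\end{equation}

Next we bound $\sum_tw^t$. Let $\tilde\sigma^t$ and $\sigma^t$ be the values of $\sigma$ in round $t$ just before and just after the selected entry is set to zero. Put $\tilde\sigma^0=\sigma^0=0$,
\[
\Gamma(\sigma)=\sum_i(\cosh\sigma_i-1),\qquad c_t=\cosh\|\tilde\sigma^t\|_\infty.
\]
The vector $w^t$ lies in the range of the matrix $D$ that produced it. By Lemma~\ref{lem:curv}, it is orthogonal to $\sinh\sigma^{t-1}$ and vanishes at every previously selected index. For $|w|\le1$, the inequality $e^w\le1+w+w^2$ yields $\cosh(s+w)\le\cosh s+w\sinh s+w^2\cosh s$. Consequently
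\[
\Gamma(\tilde\sigma^t)\le\Gamma(\sigma^{t-1})+c_{t-1}=\Gamma(\tilde\sigma^{t-1})-(c_{t-1}-1)+c_{t-1}=\Gamma(\tilde\sigma^{t-1})+1.
\]
Hence $\Gamma(\tilde\sigma^t)\le T$ and $\|\tilde\sigma^t\|_\infty\le\log(2T+2)$. The $i$th entry of $\sum_tw^t$ equals $\tilde\sigma_i^t$ for the first round $t$ that selects $i$, or $\tilde\sigma^T_i$ if no round does. So $\|\sum_tw^t\|_\infty\le\log(2T+2)$. By \eqref{harm} and the choice of $T$,
\[
\Big\|\sum_t\lambda_tv^t\Big\|_\infty\le\frac{\sqrt m\log(2T+2)}{T^{3/2}}\,\delta\le\delta.
\]
Since $\nabla q$ is affine, averaging \eqref{vt} completes the proof.
\end{proof}

\begin{lemma}\label{lem:ret}
During a return to the boundary, the point stays in $\B$. In Variants I and II, $\Psi$ never exceeds its value at the start of the return. In Variant III it exceeds that value by at most $2\delta^2/\Lambda$.
\end{lemma}
\begin{proof}
Feasibility holds because the return stops at the first boundary point.

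Consider Variants I and II. The call $\Cor(y-z)$ ensures that $\nabla Q(y)=\nabla q(y)$ throughout the block. For a flat target this gives
\[
\psi'(0+)=\la\nabla q(y),x-y\ra+2\delta\|x-y\|_1\ge0.
\]
For a low target, $\psi(1)\ge Q(x)>-P\ge\psi(0)$, so $\psi'(1/2)=\psi(1)-\psi(0)>0$. In both cases the affine function $\psi'$ is nonnegative somewhere in $[0,1/2]$. If $\psi'(1)\le0$, it follows that $\psi'\le0$ on $[1,\infty)$. If $\psi'(1)>0$, then $\psi'\ge0$ on $[1/2,1]$, and $\psi(1)-\psi(t)=(1-t)\psi'(\frac{1+t}2)\ge0$ for $t\in[0,1]$.

In Variant III, the moving entry stays in $[-2b,2b]$, where $h(t)=t^2/2$. The second derivative of $Q$ along the move is therefore $M_{ii}-2\Lambda\le-\Lambda$. After a distance $\alpha$, the change in $\Psi$ is at most $2\delta\alpha-\Lambda\alpha^2/2\le2\delta^2/\Lambda$. Every move except possibly the last has length $\alpha\ge b\ge4\delta/\Lambda$, so its net change is nonpositive.
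\end{proof}

\begin{lemma}\label{lem:bd}
The boundary block makes at most $13$ corrections and $20\kappa+1$ moves of type (B2). All its points satisfy $x\in\B$, $\|x-z\|_1\le r$ and $Q(x)\le4P$. A point output in (B3) is $\epsilon$-stationary.
\end{lemma}
\begin{proof}
Feasibility follows from Lemmas~\ref{lem:E}(ii) and~\ref{lem:ret}. In (B2) we have $\|x\circ u\|_2\le\|x\circ u\|_1\le R$, and $Q$ has upper curvature at most $3\Lambda$. Thus, for $0\le s\le\eta$,
\[
\Psi(x+s\,x\circ u)-\Psi(x)\le-6\delta Rs+\tfrac32\Lambda R^2s^2+2\delta Rs\le-\tfrac52\delta Rs.
\]
A complete move lowers $\Psi$ by at least $\frac52\delta^2/\Lambda$. Together with the return that follows it, it lowers $\Psi$ by at least $\delta^2/(2\Lambda)=P/(4\kappa)$, and $\Psi$ never exceeds its value before the move.

Initially $\Psi(z)\le4\delta r/5=4P$. In Variant III we even have $\Psi(z)=0$, and the first return adds at most $2\delta^2/\Lambda\le P$. Corrections do not increase $\Psi$. Therefore $Q\le\Psi\le4P$ at all times. Moves occur only while $Q\ge-P$, so $\|x-y\|_1\le5P/(2\delta)=r/2$ and $\|x-z\|_1\le r$.

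Now suppose that the test in (B3) fails. Let $D$ be the matrix before the correction, and put $u=x-z$ and $\tilde x=|x|\circ\sgn(v)$. Lemma~\ref{lem:curv} and \eqref{par} give
\[
\la D\tilde x,\tilde x\ra\le6\mu\sum_ia_ix_i^2\le12\mu\Big(\sum_ia_iz_i^2+2mr^2\Big)\le12\mu(R^2+4R^2)=60\mu R^2.
\]
By the Cauchy-Schwarz inequality,
\[
\delta^2R^2<\|x\circ v\|_1^2=\la\tilde x,Du\ra^2\le60\mu R^2\la Du,u\ra.
\]
The correction therefore lowers $\Psi(x)$ by $\frac12\la Du,u\ra>\delta^2/(120\mu)=5P/12$.

At every visit to (B2) we have $-P<\Psi\le4P$. Before the last visit there are thus at most $20\kappa$ moves of type (B2) and at most $11$ failed tests. Adding the last pass and the initial correction gives the stated counts.

Finally, let $x$ be output in (B3), so that $x\in\bd\B$. With $Q$ denoting the model before the last correction,
\[
\nabla f(x)=\nabla Q(x)-v+\nabla G(x)+(\nabla F(x)-\nabla q(x)).
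\]
Lemma~\ref{lem:E}(i), \eqref{G} and \eqref{taylor} yield $E(x,\nabla f(x))\le(6+1+16+\frac15)\delta R\le\epsilon R$.
\end{proof}

\subsection{Global Convergence}
Define
\[
K=\frac{\Delta+\epsilon R}{\mu r^2}=250^2\,\frac{\mu(\Delta+\epsilon R)}{\epsilon^2}.
\]

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass} hold and let $\mu$ be admissible. Each applicable variant of Algorithm~\ref{alg} stops within $K$ iterations. Its output $x$ is $\epsilon$-stationary and satisfies $f(x)\le f(x^0)+\epsilon R$. For any tolerances $\epsilon_j\to0$, every cluster point of the corresponding outputs is stationary for \eqref{P}.
\end{theorem}
\begin{proof}
An iteration that does not stop produces $x^{k+1}\in\B$ with $\|x^{k+1}-x^k\|_1\le r$ and $q(x^{k+1})\le Q(x^{k+1})\le-2\mu r^2$. By \eqref{taylor}, it lowers $F$ by at least $\mu r^2$. By \eqref{G}, there are at most $(\Delta+16\delta R)/(\mu r^2)\le K-1$ such iterations.

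An output $x$ of the boundary block is $\epsilon$-stationary and satisfies $F(x)\le F(z)+4P+\mu r^2$. Since $F(z)\le f(x^0)$, we get $f(x)\le f(x^0)+17\delta R$.

A flat output $y$ has $\|\nabla f(y)\|_\infty\le2\delta+2\mu r\le\epsilon$. Moreover
\[
q(y)=\la\nabla q(y),y-z\ra-\tfrac12\la A(y-z),y-z\ra\le2\delta r+Lr^2,
\]
so \eqref{adm} and \eqref{taylor} give $f(y)\le f(x^0)+3\delta R$.

For the last claim, take a convergent subsequence of outputs that all satisfy the same alternative of $\epsilon_j$-stationarity. In the first alternative the limit has zero gradient. In the second, the limit lies on $\bd\B$, and the multipliers are bounded because $\xi_jp\gamma\le R\max_\B\|\nabla f\|_\infty+\epsilon_jR$. Passing to a further subsequence shows that $E$ vanishes at the limit.
\end{proof}

\subsection{Convergence Rate Analysis}
Let $N$ be the total number of gradient evaluations. The following is our main result.

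\begin{theorem}\label{thm:main}
In the setting of Theorem~\ref{thm:conv}, the following bounds hold with absolute constants.
\begin{itemize}
\item[(i)] If Variant II is used when $n^{3/4}\le\kappa$ and Variant I otherwise, then
\[
N=O\big(K\min\{n^{1/4},\kappa^{1/3}\}\log^{2/3}(2\kappa)\big).
\]
\item[(ii)] If $\|\nabla f(x)\|_\infty\ge\sqrt\kappa\,\epsilon$ for all $x\in\B$ with $f(x)\le f(x^0)$, then Variant I has $N\le26K$ and stops in the boundary block.
\item[(iii)] If $n\ge n_\epsilon$, then Variant III has $N\le26K$.
\end{itemize}
In each case there are $O(L(\Delta+\epsilon R)\epsilon^{-2})$ moves of types (T1) and (B2) and returns to the boundary. None of these evaluates a gradient.
\end{theorem}
\begin{proof}
Since $m\le2R/r\le K$, there are at most $2K/m$ cycles. Step (C2) therefore costs at most $12K$ gradients. The evaluations of $\nabla f(x^k)$ cost at most $K$, and the boundary blocks at most $13K$. Variant III has no other cost, which proves (iii).

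In (ii), the first move of a target block would lower $Q$ by at least $\kappa\epsilon^2/(2\Lambda)\ge P$ if it were completed. The block is thus interrupted before any correction and returns a low target. The same count applies.

In (i), the target blocks cost at most $3TK$ more gradients. The restarts of Variant II cost at most $2nK/m\le2n^{1/4}K$. The bound follows because $m=\lceil\min\{n^{3/4},\kappa\}\rceil$.

Lemmas~\ref{lem:target} and~\ref{lem:bd} bound the number of moves and returns by $O(\kappa K)$, which is the last assertion.
\end{proof}

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] For fixed $L,R,\omega$ and a fixed bound on $\Delta$, one can achieve $N=o(\epsilon^{-2})$ as $\epsilon\to0$, uniformly in $f$, $n$ and $p$.
\item[(ii)] Let $\omega(t)=Ht$, $\bar H=H+L/R$ and $\epsilon\le L^2/\bar H$. In every dimension one can achieve
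\[
N=O\left(\frac{\sqrt{\bar H}\,(\Delta+\epsilon R)}{\epsilon^{3/2}}\,\min\Big\{n^{1/4},\Big(\frac{LR}\epsilon\Big)^{\vartheta(p)}\Big\}\log^{2/3}\frac{2LR}\epsilon\right).
\]
\item[(iii)] If, in addition to the hypotheses of (ii), $\|\nabla f(x)\|_\infty\ge(LR)^{1/4}\epsilon^{3/4}$ for all $x\in\B$ with $f(x)\le f(x^0)$, then one can achieve
\[
N=O\big(\sqrt{\bar H}\,(\Delta+\epsilon R)\,\epsilon^{-3/2}\big).
\]
\end{itemize}
The constants in (ii) and (iii) are absolute.
\end{corollary}
\begin{proof}
For (i), choose admissible values $\mu(\epsilon)\to0$. Then $\kappa\to\infty$, and Theorem~\ref{thm:main}(i) gives $\epsilon^2N=O(L(\Delta+\epsilon R)\kappa^{-2/3}\log^{2/3}(2\kappa))\to0$.

For (ii) and (iii), the value $\mu=\sqrt{\bar H\epsilon}$ satisfies \eqref{adm}, and $\kappa\le(LR/\epsilon)^{1/2}$. If $n\ge n_\epsilon$, use Theorem~\ref{thm:main}(iii). Otherwise $n^{1/4}\le5(LR/\epsilon)^{p/(8-4p)}$ and $\kappa^{1/3}\le(LR/\epsilon)^{1/6}$, so Theorem~\ref{thm:main}(i) proves (ii). Part (iii) follows from Theorem~\ref{thm:main}(ii).
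\end{proof}

\begin{remark}
Variant III relies on the small weight that $E$ gives to small entries, and its output need not be sparse. Variants I and II use only the compactness of $\B$, the bounds $\|x\|_1\le R$ and $\|\nabla^2f\|\le L$ on it, and Lemma~\ref{lem:E}. Their complexity bounds therefore extend to constraints $\sum_i\phi(|x_i|)\le\gamma$ with $\phi$ as in \cite{YWZW}. One takes $R=\phi^{-1}(\gamma)$ and uses the weights $|x_i|\phi'(|x_i|)$, read as zero when $x_i=0$, in $E$ and $U$. This residual places no condition on the zero entries.
\end{remark}

For a binding constraint and $p>1/2$, the rate also holds without scaling. Recall from \cite{YWZW} that the normal cone $\mathcal N(x)$ at $x\in\bd\B$ consists of the vectors that equal $\lambda p|x_i|^{p-1}\sgn(x_i)$ on the support of $x$, for some $\lambda\ge0$, and are arbitrary elsewhere.

\begin{corollary}\label{cor:unscaled}
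Let $p>1/2$ and $\omega(t)=Ht$, and suppose that $0<g_-\le\|\nabla f\|_\infty\le g_+$ on $\B$. There are $C,\epsilon_0>0$, depending only on $p,R,L,H,g_-,g_+$, with the following property. For $\epsilon\le\epsilon_0$, at most $C\epsilon^{-3/2}$ gradient evaluations produce a point $\hat x\in\bd\B$ with at most $C$ nonzero entries and $\operatorname{dist}_2(-\nabla f(\hat x),\mathcal N(\hat x))\le C\epsilon$.
\end{corollary}

The proof is in Appendix~\ref{app:un}. Our last result, proved in Appendix~\ref{app:low}, shows that the exponent $3/2$ in the bound of Corollary~\ref{cor:rate}(iii) cannot be lowered. Its instances have $\Delta=O(\epsilon)$, so it does not determine the best exponent when $\Delta$ is held fixed.

\begin{proposition}\label{prop:low}
Fix $p$, and let $n=2$ and $\gamma=1$. There are $x^0\in\B$ and constants $L,H,c,C>0$ such that the following holds for all small $\epsilon$. Consider the functions satisfying Assumption~\ref{ass} with $\omega(t)=Ht$, $\|\nabla f\|_\infty\ge1$ on $\B$ and $\Delta\le C\epsilon$. Any deterministic method that queries only gradients, and outputs an $\epsilon$-stationary point with $f(x)\le f(x^0)+\epsilon$ for each of these functions, needs at least $c\epsilon^{-1/2}=\Omega((\Delta+\epsilon)\epsilon^{-3/2})$ queries in the worst case.
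\end{proposition}

\section{Conclusion}\label{sec:end}
We have shown that approximate stationary points on the nonconvex $\ell_p$ ball can be found with $o(\epsilon^{-2})$ gradients in every dimension. With a Lipschitz Hessian, the exponent is at most $3/2+\vartheta(p)$ in general and $3/2$ when the constraint binds. We do not know whether the term $\vartheta(p)$ is necessary, or whether the number of moves on the model can also be reduced. The results are theoretical, and the method has not been tested numerically.

\appendix
\section{Remaining Proofs}

\subsection{Proof of Lemma~\ref{lem:fd}}\label{app:fd}
Choose $\tau\in(0,R]$ with $\omega(\tau)\le\mu/\sqrt{2n}$. Maintain an orthonormal basis $u_1,u_2,\dots$ of the span of the requests. When a request adds a vector $u_j$, compute
\[
d_j=\frac{\nabla f(z+\tau u_j)-\nabla f(z)}\tau,\qquad Au_j:=d_j+\sum_{i<j}\big(\la d_i,u_j\ra-\la d_j,u_i\ra\big)u_i.
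\]
Answer each request by linearity. For the analysis only, complete the basis and define $A$ on the remaining vectors by the same formulas. Then $\la Au_j,u_i\ra=\la d_{\min\{i,j\}},u_{\max\{i,j\}}\ra$, so $A$ is symmetric. Since $\|d_j-\nabla^2f(z)u_j\|_2\le\omega(\tau)$, the squared Frobenius norm of $A-\nabla^2f(z)$ is at most $2n\,\omega(\tau)^2\le\mu^2$. \qed

\subsection{Proof of Corollary~\ref{cor:unscaled}}\label{app:un}
All constants below depend only on the listed quantities. As $\B$ is star-shaped, $f$ varies by at most $2g_+R$ on it. For small $\epsilon$, Theorem~\ref{thm:main}(ii) with $\mu=\sqrt{\bar H\epsilon}$ uses $O(\epsilon^{-3/2})$ gradients. It gives $x\in\bd\B$ and $\xi\ge0$ such that
\begin{equation}\label{res}
\sum_i\big|x_ig_i+\xi p|x_i|^p\big|\le\epsilon R,\qquad g=\nabla f(x).
\end{equation}

We first arrange that $\xi$ is bounded away from zero. Choose $i$ with $|g_i|=\|g\|_\infty$, and for $t\in(0,1)$ put
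\[
x'=(1-t^p)^{1/p}x-tR\sgn(g_i)e_i.
\]
This point is feasible because $\|\cdot\|_p^p$ is subadditive. We have $1-(1-t^p)^{1/p}\le\min\{1,t^p/p\}$, and \eqref{res} gives $-\la g,x\ra\le\xi p\gamma+\epsilon R$. Since $\|\nabla^2f\|\le L+HR$ on the convex hull of $\B$,
\[
f(x')\le f(x)+\xi p\gamma+\epsilon R-tRg_-+C_1t^{2p}.
\]
As $2p>1$, we can fix $t$ with $C_1t^{2p}\le tRg_-/4$. Put $\xi_0=tRg_-/(4p\gamma)$, and let $\epsilon\le tg_-/8$. If $\xi\le\xi_0$, then $f(x')\le f(x^0)-tRg_-/4$, and we run the method again from $x'$. This can happen only $O(1)$ times. We therefore obtain \eqref{res} with $\xi>\xi_0$.

We now remove the small entries, in the spirit of the lower bound theory of \cite{CXY}. Define $\alpha$ by $\xi_0p\alpha^{p-1}=2g_+$, and let $J=\{i\mid|x_i|\le\alpha\}$. For $i\in J$ we have $|x_ig_i|\le\frac12\xi p|x_i|^p$. Hence \eqref{res} gives $\beta:=\sum_{i\in J}|x_i|^p\le2\epsilon R/(\xi_0p)$. Set the entries in $J$ to zero and multiply the others by $(1-\beta/\gamma)^{-1/p}$. The resulting point $\hat x$ lies on $\bd\B$, has at most $\gamma\alpha^{-p}$ nonzero entries, and satisfies $\|\hat x-x\|_2=O(\epsilon)$.

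The vector with entries $\xi p|x_i|^{p-1}\sgn(x_i)$ for $i\notin J$ and $-g_i$ for $i\in J$ belongs to $\mathcal N(\hat x)$. By \eqref{res}, its distance from $-g$ is at most $\epsilon R/\alpha$. Finally $\|\nabla f(\hat x)-g\|_2=O(\epsilon)$, which proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:low}}\label{app:low}
We hide an increase of $f$ between the query points, as in one-dimensional lower bounds for derivative-only methods \cite{CBS}.

Let $\zeta(t)=(1-|t|^p)^{1/p}$. Fix $\varphi\in C^\infty(\R)$ with $\varphi\ge\zeta$ on $[-1,1]$ and $\varphi=\zeta$ on $[\frac14,\frac34]$. Choose $c_1>0$ so that $u(t)=-c_1(1/t,\zeta'(t)/\zeta(t))$ satisfies $\|u(t)\|_\infty\le1$ on $[\frac14,\frac34]$. Differentiating $t^p+\zeta(t)^p=1$ shows that $u(t)\in U((t,\zeta(t)))$. Put $x^0=(\frac12,\zeta(\frac12))$ and
\[
f_0(x)=\varphi(x_1)-x_2+\frac{2\epsilon}{c_1}\Big(x_1-\frac12\Big).
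\]
By Lemma~\ref{lem:E}(i), $E(x,\nabla f_0(x))\ge2\epsilon$ at every point $x=(t,\zeta(t))$ with $t\in[\frac14,\frac34]$.

Suppose that on $f_0$ the method makes $N$ queries and outputs $\hat x$. The first coordinates of these $N+1$ points divide each of $[\frac14,\frac12]$ and $[\frac12,\frac34]$ into at most $N+2$ intervals. On each such interval $[s,s+\ell]$, define
\[
\chi'(t)=\sgn(t-\tfrac12)\,(t-s)^2(s+\ell-t)^2/\ell^2.
\]
Put $\chi'=0$ elsewhere and $\chi(\frac12)=0$. Then $\chi\ge0$, $\chi\in C^2$, and $\chi''$ is $2$-Lipschitz. Each interval contributes $\ell^3/30$ to the growth of $\chi$. By convexity of $\ell\mapsto\ell^3$, we get $\chi\ge1/(1920(N+2)^2)$ outside $(\frac14,\frac34)$.

The function $f(x)=f_0(x)+\chi(x_1)$ has the same gradient as $f_0$ at all queries and at $\hat x$, so the method outputs $\hat x$ on $f$ too. We have $f(x^0)=0$, $\nabla_2f=-1$, and
\[
f(x)\ge\zeta(x_1)-x_2+\chi(x_1)-3\epsilon/c_1\ge-3\epsilon/c_1\qquad(x\in\B).
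\]
Thus $f$ and $f_0$ belong to the stated class, with constants depending only on $p$.

Assume that $1/(1920(N+2)^2)>(1+3/c_1)\epsilon$. A valid output lies on $\bd\B$ and has $f(\hat x)\le\epsilon$. For small $\epsilon$, the last display forces $\hat x_1\in(\frac14,\frac34)$ and $\hat x_2=\zeta(\hat x_1)$. But then $E(\hat x,\nabla f(\hat x))\ge2\epsilon$, a contradiction. Hence $N\ge c\epsilon^{-1/2}$. \qed

\end{document}
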